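\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\Normal}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Root-$n$ Inference on Log-Density Ratios in Proportional Dimension\\ beyond the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a log-linear density ratio $dp/dq$ from two samples, when $q$ is unknown and the number $m$ of features is proportional to the number of observations. In this regime, the variational, spectral and logistic estimators have a bias of constant order, which is usually corrected under a Gaussian model.

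We show that this bias can be removed without a model for $q$. Let $N$ be the expected number of observations in the overlap of the two samples. For affine features, every log-concave $q$, every signal strength, and $m$ at most a small universal constant times $N$, a polynomial-time estimator has negligible bias and a covariance bounded by nearly the inverse Fisher information. This gives confidence intervals of parametric length and exact asymptotic level at fixed aspect ratios, also for logistic regression with log-concave covariates, and a root-$n$ estimator of the Kullback-Leibler divergence. The linear dependence on $m$ cannot be improved. For well-conditioned sub-Gaussian features, we also obtain polynomial rates at all aspect ratios. The main tool is a variance bound for tree-shaped U-statistics without the factorial term that limits higher-order debiasing to sublinear dimension.
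\end{abstract}

\section{Introduction}

How far apart two distributions $p$ and $q$ are, and along which features they differ, are questions about their log-density ratio. It is natural to model this ratio alone, as
\begin{equation}\label{eq:model}
 \log\frac{dp}{dq}(x)=\theta_*^\top\varphi(x),\qquad \varphi(x)\in\R^m,
\end{equation}
and to leave $q$ free. For fixed $m$, the coefficients and the Kullback-Leibler (KL) divergence $D(p\|q)$ can then be estimated at the parametric rate from $n_p$ observations of $p$ and $n_q$ observations of $q$ \cite{PrenticePyke,Qin,KSS}.

Bach \cite{BachGauss} recently analyzed the regime where the aspect ratios $\alpha_p=m/n_p$ and $\alpha_q=m/n_q$ stay fixed, for $q=\Normal(0,I)$ and $p=\Normal(\Delta,I)$. The variational estimator \cite{NWJ} then pays a variance of order $e^s\alpha_q$, where $s=\|\Delta\|^2$. The spectral estimator \cite{BachSpec} lowers this variance at the price of an approximation bias. The variational estimator is in fact biased too, even without regularization (see Section~\ref{sec:comparison}), and so is logistic regression \cite{SurCandes}. These biases do not vanish, so they dominate the $n^{-1/2}$ fluctuations. They can be computed for Gaussian data, but in general they depend on the unknown distribution \cite{Yaakoubi}.

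This leaves a basic question open. At fixed aspect ratios, is a model for the ratio alone still enough for inference at the parametric rate, and with what dependence on the signal? We show that it is enough when the aspect ratios are small compared to the overlap of $p$ and $q$, and that the variance is then nearly the optimal variance of the fixed-dimensional theory.

\paragraph{Contributions.}
In Section~\ref{sec:setup}, we construct unbiased estimators of the first $\log n$ Taylor coefficients of a population ridge path, computable in polynomial time. The first contribution, in Section~\ref{sec:variance}, is a bound on their variance that is geometric in the order of the coefficient. The second and main contribution is in Section~\ref{sec:small}. With $N$ the effective sample size of Eq.~\eqref{eq:bridge} and $m\leq cN$, every linear functional of $\theta_*$ is estimated with negligible bias and nearly the classical variance (Theorem~\ref{thm:main}), and slope contrasts are asymptotically normal (Theorem~\ref{thm:clt}). The constants are universal over log-concave $q$ and over all signal strengths. The third contribution, in Section~\ref{sec:all}, concerns arbitrary aspect ratios. Consistent estimation is impossible in general once $m\geq n_p+n_q+2$, but for well-conditioned features the population variational and spectral quantities can always be estimated at a polynomial rate (Theorem~\ref{thm:all}). Section~\ref{sec:comparison} returns to the Gaussian location model.

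\subsection{Related work}

\paragraph{Proportional asymptotics.}
Inference for logistic regression with $m\asymp n$ was developed in \cite{SurCandes,ZhaoSurCandes,Bellec,ChenLiuMukherjee}. These methods need Gaussian covariates, or conditions that make the relevant projections Gaussian. Recent work describes the limiting behavior of regularized estimators for non-Gaussian data \cite{Yaakoubi,ZhangLouart}. We know of no earlier root-$n$ estimator for Eq.~\eqref{eq:model}, or for logistic regression, at a fixed aspect ratio and for a general unknown covariate distribution.

\paragraph{Bias correction for general distributions.}
Classical M-estimation theory requires roughly $m=o(\sqrt n)$ \cite{Portnoy,HeShao}, and the jackknife reaches about $n^{2/3}$ in generalized linear models \cite{LinJackknife}. Our construction belongs to the family of higher-order influence functions and unbiased Taylor expansions \cite{Robins,KoltchinskiiLi}. The closest results reach $m=n/\mathrm{polylog}(n)$ for functionals of an inverse Gram matrix \cite{LiuHOIF,ChangKuchibhotla}. The obstacle to going further is that the usual bound on the variance of the term of order $r$ grows like $r!\,(Cm/n)^{r-1}/n$, while a negligible bias needs $r\asymp\log n$. Proposition~\ref{prop:sym} removes the factor $r!$. Kong and Valiant \cite{KongValiant} used chain-shaped U-statistics to estimate the best linear prediction error with $n<m$, including for logistic models with Gaussian covariates. Theorem~\ref{thm:all} is a nonlinear and non-Gaussian counterpart of their result.

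\paragraph{Tools.}
The overlap measure below is the optimal bridge of \cite{Bennett,MengWong}, and our pilot weights are those of local case-control sampling \cite{FithianHastie}. Tree expansions of implicit equations are classical \cite{Butcher}. The algorithm is an instance of color coding \cite{AlonYusterZwick}, used for statistics of logarithmic degree in \cite{HopkinsSteurer}. The change of variable in Theorem~\ref{thm:all} comes from \cite{Barvinok}.

\section{Problem setup}\label{sec:setup}

This section describes the model, a general debiasing scheme, and the estimator. Throughout, $K\geq1$ is the constant in the assumption in force. Constants $c,C>0$ depend only on $K$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Model and samples}

We assume that the first feature is $\varphi_1=1$. We pool the two independent i.i.d.\ samples as $(x_i,y_i)$, with $y_i=1$ for observations from $p$ and $y_i=0$ for observations from $q$, and we write $\varphi^i=\varphi(x_i)$. Let
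\[
 \sigma_\theta(x)=\frac{n_pe^{\theta^\top\varphi(x)}}{n_pe^{\theta^\top\varphi(x)}+n_q},\qquad \sigma_*=\sigma_{\theta_*}.
\]
Under Eq.~\eqref{eq:model}, define the \emph{effective sample size} $N$, the \emph{overlap} probability measure $\nu$, and the Fisher information $\I$ by
\begin{equation}\label{eq:bridge}
 N\,d\nu=n_q\sigma_*\,dq=n_p(1-\sigma_*)\,dp,\qquad \I=N\,\E_\nu[\varphi\varphi^\top].
\end{equation}
Up to a factor of two, $N$ equals $\int\min(n_p\,dp,n_q\,dq)$, the expected number of observations misclassified by the best test. In particular, $N\leq\min(n_p,n_q)$. For fixed $m$, the block of $\I^{-1}$ that corresponds to the slopes (all coordinates but the first) is the semiparametric efficiency bound, which logistic regression attains \cite{PrenticePyke,Qin}.

\begin{assumption}[Moments on the overlap]\label{ass:main}
Eq.~\eqref{eq:model} holds, $\I$ is invertible, and $\tilde\varphi=(\I/N)^{-1/2}\varphi$ satisfies, for all $\kappa\geq1$ and all unit vectors $v$,
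\[
 \|v^\top\tilde\varphi\|_{L^\kappa(\nu)}\leq K\kappa,\qquad \big(\E_\nu\|\tilde\varphi\|^\kappa\big)^{1/\kappa}\leq K(\sqrt m+\kappa).
\]
\end{assumption}

\paragraph{Log-concave distributions.}
Let $\varphi(x)=(1,x)$ and let $q$ have a log-concave density on $\R^{m-1}$. Since $\sigma_*$ is log-concave, so is $\nu$. The two conditions are then the inequalities of Borell \cite{Borell} and Paouris \cite{Paouris}. Thus Assumption~\ref{ass:main} holds with a \emph{universal} $K$, for all $\theta_*$, $n_p$ and $n_q$.

This covers well-specified logistic regression with log-concave covariates. Indeed, given the labels, the two classes are samples from log-concave distributions that satisfy Eq.~\eqref{eq:model}, with the same slopes as the logistic model.

\subsection{Unbiased estimation of a regularization path}\label{sec:path}

Let $f:\R^m\to\R^m$ be analytic near zero. The equation $\delta=tf(\delta)$ has a unique power series solution
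\[
 \delta(t)=\sum_{\ell\geq1}\delta_\ell\,t^\ell .
\]
If $f(\delta)=\delta-\nabla G(\delta)$ with $G$ convex, this is the ridge path of $G$, with penalty $(1-t)/t$. The unregularized solution corresponds to $t=1$.

Let $F_1,\dots,F_k$ be independent random maps whose derivatives at zero are unbiased for those of $f$. For nonempty $S\subset\{1,\dots,k\}$ and $\ell\leq k$, define
\begin{equation}\label{eq:rec}
 U_S=\sum_{j\in S}\ \sum_{\{S_1,\dots,S_D\}}F_j^{(D)}(0)[U_{S_1},\dots,U_{S_D}],
 \qquad
 \hat\delta_\ell=\frac1{(k)_\ell}\sum_{|S|=\ell}U_S .
\end{equation}
The inner sum is over all partitions of $S\setminus\{j\}$, so that $U_{\{j\}}=F_j(0)$, and $(k)_\ell=k!/(k-\ell)!$. Each $F_j$ appears at most once in each term, which will make $\hat\delta_\ell$ unbiased for $\delta_\ell$.

\subsection{Debiased variational estimator}\label{sec:est}

Fix a small $\eps>0$, and split each sample into three parts with proportions $\eps$, $\eps$ and $1-2\eps$. To simplify notation, $\eps n_p$ and $\eps n_q$ are taken to be integers.

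\emph{Stage 1: pilot.} Let $\theta_0$ be the logistic maximum-likelihood estimator on the first part, for the probabilities $\sigma_\theta$. Write $\sigma_0=\sigma_{\theta_0}$.

\emph{Stage 2: preconditioner.} Keep each observation from $q$ in the second part independently with probability $\sigma_0(x_i)$. If $n_2$ observations are kept, set
\[
 \hat H=\frac1\eps\sum_{i\text{ kept}}\varphi^i(\varphi^i)^\top,\qquad
 k=\lceil\log(2n_2/\eps)\rceil,\qquad
 \chi(x)=1_{\varphi(x)^\top\hat H^{-1}\varphi(x)\leq\eps^2}.
\]

\emph{Stage 3: debiasing.} Divide the third part of each sample into $k$ equal blocks, discarding the remainder. With $\hat p_j,\hat q_j$ the empirical distributions of the $j$-th blocks, apply Eq.~\eqref{eq:rec} to
\begin{equation}\label{eq:Fj}
 F_j(\delta)=\delta+\hat H^{-1}\Big(n_p\E_{\hat p_j}\big[\chi(1-\sigma_0)\varphi\big]-n_q\E_{\hat q_j}\big[\chi\sigma_0\,e^{\delta^\top\varphi}\varphi\big]\Big),
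 \quad\text{and set}\quad
 \hat\theta=\theta_0+\sum_{\ell=1}^k\hat\delta_\ell .
\end{equation}
If a stage is undefined, we set $\hat\theta=0$.

The term in parentheses is the gradient of the variational KL criterion between two reweighted measures, both of which are close to $N\nu$. With $\delta_*=\theta_*-\theta_0$, Eq.~\eqref{eq:model} gives $n_p(1-\sigma_0)\,dp=n_q\sigma_0e^{\delta_*^\top\varphi}dq$. Hence, whatever the outcome of the first two stages, $\delta_*$ is a fixed point of the conditional expectation $f$ of $F_j$.

\paragraph{Estimation algorithm.}
For the exponential term of observation $i$, the sum over partitions of a set $S$ is a scalar $E_i(S)$. It satisfies $E_i(\emptyset)=1$ and
\[
 E_i(S)=\sum_{S'\subset S,\ \min S\in S'}(U_{S'}^\top\varphi^i)\,E_i(S\setminus S').
\]
With $n=n_p+n_q$, Stage 3 thus costs $O(nm^2+m^3+n3^k+nm2^k)$ operations, and $3^k=O(n^{1.1})$.

\section{Variance of the path coefficients}\label{sec:variance}

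This section studies Eq.~\eqref{eq:rec} in a setting that covers all our applications.

\begin{assumption}[Block structure]\label{ass:block}
Independent triples $(w_i,z_i,h_i)$ are divided into $k$ identically distributed blocks, and
\[
 F_j(\delta)=\delta+\frac kN\sum_{i\in\text{block }j}w_i\,h_i(z_i^\top\delta)\,z_i .
\]
Here $0\leq w_i\leq K$, $z_i\in\R^m$ satisfies $\|z_i\|^2\leq M$, and $h_i$ is a real entire function with $|h_i^{(D)}(0)|\leq1$ for all $D\geq0$. With $\zeta_i=(z_i,h_i)$, the measure $\Lambda=N^{-1}\sum_i\E[w_i1_{\zeta_i\in\cdot}]$ has mass at most $K$, and $\|z^\top v\|_{L^\kappa(\Lambda)}\leq K\kappa\|v\|$ for all $\kappa\geq1$ and all $v$. Finally, $m\leq M$, $k\leq\log^2M$, and $M$ is larger than a constant depending on $K$.
\end{assumption}

The population map is then $f(\delta)=\delta+\int h(z^\top\delta)z\,d\Lambda$. Let $\eta$ be any number such that
\[
 \eta\geq\max\big\{\|f(0)\|,\ \|f'(0)\|,\ \sqrt{M/N}\big\}.
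\]

\begin{proposition}[Geometric variance bound]\label{prop:var}
Under Assumption~\ref{ass:block}, $\E[\hat\delta_\ell]=\delta_\ell$ for $\ell\leq k$, and for every unit vector $a$,
\[
 \big(N\var(a^\top\hat\delta_\ell)\big)^{1/2}\leq
 \begin{cases}C^\ell\eta^{\lfloor\ell/2\rfloor}&\text{if }\eta\leq1,\\ C^\ell\eta^\ell&\text{if }\eta\geq1.\end{cases}
\]
If $\eta\leq1$, then also $\|\delta_\ell\|\leq C^\ell\eta^{\lfloor\ell/2\rfloor+1}$ for all $\ell\geq1$.
\end{proposition}

\subsection{Tree expansion}

Let $\bar\Lambda$ be the probability measure obtained from $\Lambda/K$ by placing the missing mass at $(z,h)=(0,0)$. Under $\bar\Lambda$, H\"older's inequality and duality give, for vectors $u_c$ and any random variable $\xi$,
\begin{equation}\label{eq:holder}
 \Big\|\prod_{c=1}^Dz^\top u_c\Big\|_{L^4}\leq C^DD!\prod_{c=1}^D\|u_c\|,\qquad \|\E[\xi z]\|\leq C\|\xi\|_{L^2}.
\end{equation}
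We view $T_D=f^{(D)}(0)/D!$ as a symmetric tensor of order $D+1$. For $D\geq2$, it equals $K\,\E_{\bar\Lambda}[h^{(D)}(0)z^{\otimes(D+1)}]/D!$, and therefore
\begin{equation}\label{eq:TD}
 \|T_0\|\leq\eta,\qquad\|T_1\|\leq\eta,\qquad\|T_D[u_1,\dots,u_D]\|\leq C^D\prod_{c=1}^D\|u_c\|\quad(D\geq2).
\end{equation}

Let $\tau$ be one of the at most $4^\ell$ rooted plane trees with $\ell$ vertices. Place a tensor of order $D+1$ at each vertex with $D$ children, contract along the edges, and contract the free slot of the root with $a$. Iterating $\delta=tf(\delta)$ shows that $a^\top\delta_\ell$ is the sum over $\tau$ of these contractions, with the tensors $T_D$. Iterating Eq.~\eqref{eq:rec} shows that $a^\top\hat\delta_\ell$ is the same sum with the tensors $F_j^{(D)}(0)/D!$, averaged over the $(k)_\ell$ injective assignments of blocks to vertices. The factor $1/D!$ accounts for ordering the children.

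For a set $A$ of $r$ \emph{marked} vertices, let $\Phi_{\tau,A}((\zeta_v)_{v\in A})$ be the contraction with $h_v^{(D)}(0)z_v^{\otimes(D+1)}/D!$ at marked vertices and $T_D$ at the others. Splitting each $F_j$ into its mean and its centered part gives
\begin{equation}\label{eq:W}
 a^\top(\hat\delta_\ell-\delta_\ell)=\sum_\tau\sum_{A\neq\emptyset}W_{\tau,A},\qquad
 W_{\tau,A}=\frac{k^r}{(k)_r}\sum_\iota\prod_{v\in A}(\mathrm{Id}-\E_{\iota(v)})\Big[\Phi_{\tau,A}(\zeta_\iota)\prod_{v\in A}\frac{w_{\iota(v)}}N\Big].
\end{equation}
Here $\iota$ ranges over maps from $A$ to observations lying in pairwise different blocks, $\zeta_\iota=(\zeta_{\iota(v)})_{v\in A}$, and $\E_i$ integrates over observation $i$.

The next proposition is the core of the paper. The triangle inequality would give $(r!)^2$ in place of $r!$.

\begin{proposition}[Near-orthogonality of labelings]\label{prop:sym}
Let $\ell\leq k$ and $r\geq1$, and let $b$ be the number of unmarked vertices with at most one child. If $\zeta_1,\dots,\zeta_r$ are i.i.d.\ from $\bar\Lambda$, then, summing over bijections $\iota:A\to\{1,\dots,r\}$,
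\[
 \E\Big[\Big(\sum_\iota\Phi_{\tau,A}(\zeta_\iota)\Big)^2\Big]\leq C^\ell\,r!\,M^{r-1}\eta^{2b}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Each $W_{\tau,A}$ is centered, which gives unbiasedness. Group the terms of $W_{\tau,A}$ by the set $\iota(A)$. Different groups are orthogonal, and the centering operator of a group is an orthogonal projection. Moreover, $k^r/(k)_r\leq r^r/r!\leq e^r$ and $\sum_i\E[(w_i/N)^21_{\zeta_i\in\cdot}]\leq(K^2/N)\bar\Lambda$. A sum over sets is $1/r!$ times a sum over ordered tuples, so
\[
 \E[W_{\tau,A}^2]\leq\frac{e^{2r}}{r!}\Big(\frac{K^2}N\Big)^r\E\Big[\Big(\sum_\iota\Phi_{\tau,A}(\zeta_\iota)\Big)^2\Big]\leq\frac{C^\ell}N\,\eta^{2(r-1+b)}.
\]
A tree has more leaves than vertices with two or more children. Hence at least $\lfloor\ell/2\rfloor+1$ vertices have at most one child, and $\lfloor\ell/2\rfloor\leq r-1+b\leq\ell$. Summing standard deviations over the at most $8^\ell$ pairs $(\tau,A)$ gives the variance bounds. The bound on $\delta_\ell$ follows from the same count and Eq.~\eqref{eq:TD}.
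\end{proof}

\subsection{Proof of Proposition~\ref{prop:sym}}\label{sec:proofsym}

The proof has five steps. The idea is to integrate the marked vertices one at a time, starting from the root. Each integration produces a Gram matrix, indexed by the possible labels of the next marked vertices, whose norm we bound. By multilinearity, we may divide $T_0$ and $T_1$ by $\eta$, and thus assume that Eq.~\eqref{eq:TD} holds with $\eta=1$. Write $\bar k=\log^2M\geq k$.

\medskip
\emph{Step 1: factorization.}
Attach $a$ to the root as an additional leaf. All tensors are symmetric, so we may root the tree again at a marked vertex. Only the new root changes its number of children, from $D$ to $D+1$. Replacing its coefficient $1/D!$ by $1/(D+1)!$ costs a factor of at most $\ell$.

Let $v$ be a marked vertex with $D$ children. Follow the tree down from each child $c$, and stop at the first marked vertices encountered. This defines a \emph{branch}, and we call these $d_c\geq0$ marked vertices its \emph{inputs}. The value $u_c\in\R^m$ of the branch is multilinear in the vectors $z$ of its inputs. If $c$ is itself marked, then $d_c=1$ and $u_c=z_c$. We obtain
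\begin{equation}\label{eq:Gamma}
 \Phi_{\tau,A}=\prod_{v\in A}\Gamma_v,\qquad \Gamma_v=\frac{\gamma_v}{D!}\prod_{c=1}^Dz_v^\top u_c,
\end{equation}
where $\gamma_v\in[-1,1]$ is a function of $\zeta_v$. Let $d=d(v)=\sum_cd_c$ be the number of inputs of $v$, so that $\sum_{v\in A}d(v)=r-1$.

Below, $\lesssim$ hides a factor $C^{e+1}$, where $e$ is the number of edges in the branches concerned. Each edge belongs to a single branch, so these factors multiply to at most $C^\ell$. By Eqs.~\eqref{eq:holder} and \eqref{eq:TD}, for all values of the inputs,
\begin{equation}\label{eq:crude}
 \|u_c\|\lesssim M^{d_c/2},\qquad \E_{\zeta_v}[\Gamma_v^2]\lesssim M^d .
\end{equation}

\emph{Step 2: multilinear maps of independent inputs.}
For a matrix $B$ and $\kappa\geq2$, Minkowski's inequality applied to the squared coordinates of $Bz$ gives $\|Bz\|_{L^\kappa}\leq K\kappa\|B\|_{\HS}$, where $\HS$ denotes the Hilbert-Schmidt norm. By iteration, any vector-valued multilinear map $\Psi$ of $j$ independent inputs satisfies
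\begin{equation}\label{eq:multi}
 \|\Psi(z_1,\dots,z_j)\|_{L^\kappa}\leq(K\kappa)^j\|\Psi\|_{\HS}.
\end{equation}
Markov's inequality with $\kappa=M^{1/20}$ then gives, for large $M$ and $j\geq1$,
\begin{equation}\label{eq:whp}
 \P\big(\|\Psi(z_1,\dots,z_j)\|>M^{j/16}\|\Psi\|_{\HS}\big)\leq e^{-M^{1/20}}.
\end{equation}
Recall that $\|\Psi\|_{\HS}^2$ is the second moment of $\Psi$ at independent standard Gaussian inputs.

\medskip
\emph{Step 3: second moments of a branch.}
Take a branch with value $u$ and $d_c$ inputs. Replace $j$ of the inputs by independent standard Gaussian vectors, and fix the others. We claim that $\Sigma=\E[uu^\top]$ satisfies
\begin{equation}\label{eq:Sigma}
 \|\Sigma\|_{\HS}\lesssim M^{d_c-j/2}.
\end{equation}
We argue by induction from the leaves. The norm is $\sqrt m\leq M^{1/2}$ for a Gaussian input, at most $M$ for a fixed input, and at most $1$ for $T_0$ and $a$. Applying $T_1$ does not increase it. At a vertex with $D\geq2$ children, the values of the children are independent, with second moments $\Sigma_1,\dots,\Sigma_D$. For independent $\zeta,\zeta'\sim\bar\Lambda$, we get
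\[
 \Sigma=\frac{K^2}{D!^2}\,\E\Big[h^{(D)}(0)\,h'^{(D)}(0)\,zz'^\top\prod_{i=1}^Dz^\top\Sigma_iz'\Big].
\]
By H\"older's inequality and Eq.~\eqref{eq:multi} with $\kappa=2D$,
\begin{equation}\label{eq:prod}
 \Big\|\prod_{i=1}^Dz^\top\Sigma_iz'\Big\|_{L^2}\leq C^DD!^2\prod_{i=1}^D\|\Sigma_i\|_{\HS}.
\end{equation}
By duality, $\|\E[\xi zz'^\top]\|_{\HS}\leq C\|\xi\|_{L^2}$. Hence $\|\Sigma\|_{\HS}\leq C^D\prod_i\|\Sigma_i\|_{\HS}$, which proves Eq.~\eqref{eq:Sigma}.

\medskip
\emph{Step 4: the Gram matrix of one vertex.}
Fix $v\in A$. For an injective labeling $J$ of its $d$ inputs, let $\Gamma_J$ be the corresponding value of $\Gamma_v$. Define $G_{JJ'}=\E_{\zeta_v}[\Gamma_J\Gamma_{J'}]$, which is a function of the inputs. We show that, outside an event of probability at most $\bar k^{C\bar k}e^{-M^{1/20}}$,
\begin{equation}\label{eq:gram}
 \|G\|\lesssim M^d .
\end{equation}
This event is the union, over all labelings, of the exceptional events in the three uses of Eq.~\eqref{eq:whp} below.

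We start with the diagonal entries. Suppose that $D_1$ branches have exactly one input, and let $d'=d-D_1$. For a branch with $d_c\geq2$, Eq.~\eqref{eq:Sigma} with $j=d_c$ bounds its squared Hilbert-Schmidt norm by $\tr\Sigma\leq\sqrt M\|\Sigma\|_{\HS}\lesssim M^{(d_c+1)/2}\leq M^{3d_c/4}$. Thus Eq.~\eqref{eq:whp} gives
\begin{equation}\label{eq:gain}
 \|u_c\|\lesssim M^{d_c/2}M^{-d_c/16}.
\end{equation}
A branch with one input has value $u_c=B_cz$ with $\|B_c\|\lesssim1$, and we rescale it so that $\|B_c\|\leq1$. Two such branches have different labels, so Eq.~\eqref{eq:whp} gives $|u_c^\top u_{c'}|\leq M^{5/8}$. The Gram matrix of the $D_1\leq\bar k$ vectors $u_c/\sqrt M$ therefore has norm at most $2$.

Consequently, as a function of $\zeta_v$, the vector $\omega=(z_v^\top u_c/\sqrt M)_c\in\R^{D_1}$ has unit projections of $L^\kappa$-norm at most $2K\kappa$. A $\frac12$-net of the sphere with at most $5^{D_1}$ points gives $\E\|\omega\|^{4D_1}\leq(CD_1)^{4D_1}$. Since $\prod_c|\omega_c|\leq(\|\omega\|^2/D_1)^{D_1/2}$, we get $\|\prod_c\omega_c\|_{L^4}\lesssim\sqrt{D_1!}$. We bound the other $D-D_1$ factors with Eqs.~\eqref{eq:holder}, \eqref{eq:crude} and \eqref{eq:gain}, and obtain
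\begin{equation}\label{eq:diag}
 G_{JJ}\lesssim M^dM^{-d'/8}\,\frac{D_1!\,(D-D_1)!^2}{D!^2}\leq\frac{M^dM^{-d'/8}}{D_1!}\leq\frac{M^d}{d!}.
\end{equation}
The last inequality uses $d!/D_1!\leq\bar k^{d'}$. By the Cauchy-Schwarz inequality, the same bound holds for every $|G_{JJ'}|$.

Now suppose that $j\geq1$ labels of $J$ do not occur in $J'$. Fix all other inputs. Then $G_{JJ'}$ is a multilinear form in these $j$ inputs, on which $\Gamma_{J'}$ does not depend. With $\Sigma_c$ as in Step~3, its squared Hilbert-Schmidt norm is
\[
 \frac1{D!^2}\,\E\Big[\gamma_v(\zeta)\gamma_v(\zeta')\Gamma_{J'}(\zeta)\Gamma_{J'}(\zeta')\prod_{c=1}^Dz^\top\Sigma_cz'\Big]\lesssim M^d\,M^{d-j/2},
\]
by Eqs.~\eqref{eq:crude}, \eqref{eq:Sigma} and \eqref{eq:prod}. Thus Eq.~\eqref{eq:whp} gives $|G_{JJ'}|\lesssim M^dM^{-j/8}$.

Take the geometric mean of this bound, with weight $1/\log\bar k$, and of the bound in Eq.~\eqref{eq:diag}. Since $(d!)^{1/\log\bar k}\leq e^d$, we get, for large $M$,
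\[
 |G_{JJ'}|\lesssim\frac{M^d}{d!}\,M^{-j/(8\log\bar k)}\leq\frac{M^d}{d!}\,(2\bar k^2)^{-j}.
\]
This also holds for $j=0$. Given $J$ and $j$, there are at most $\bar k^{2j}d!$ labelings $J'$. All absolute row sums of $G$ are therefore $\lesssim M^d$, which proves Eq.~\eqref{eq:gram}.

\medskip
\emph{Step 5: integration from the root.}
Let $P\subset A$ contain the marked ancestors of each of its elements, and let $A_P$ consist of the root and of the inputs of the vertices in $P$. Define
\[
 Q(P)=\sum_{\iota_0}\E\Big[\Big(\sum_{\iota\text{ extends }\iota_0}\ \prod_{v\in A\setminus P}\Gamma_v(\zeta_\iota)\Big)^2\Big],
\]
where $\iota_0$ ranges over injective labelings of $A_P$. The quantity to be bounded is at most $rQ(\emptyset)$ by the Cauchy-Schwarz inequality, and $Q(A)=r!$.

Take $v\in A_P\setminus P$ and fix $\iota_0$. The inner sum equals $\sum_J\Gamma_Jt_J$, where $J$ labels the inputs of $v$ with unused labels, and $t_J$ is the inner sum for $P\cup\{v\}$ and the labeling $(\iota_0,J)$. The vertex $v$ can only be an input of a vertex in $P$, so $t_J$ does not depend on $\zeta_{\iota_0(v)}$. Integrating over this variable gives $t^\top Gt\leq\|G\|\sum_Jt_J^2$.

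Since $\|z\|^2\leq M$, all quantities involved are bounded by $M^{C\bar k}$. Eq.~\eqref{eq:gram} then gives
\[
 Q(P)\lesssim M^{d(v)}Q(P\cup\{v\})+M^{C\bar k}e^{-M^{1/20}}.
\]
We iterate from $P=\emptyset$ to $P=A$. The accumulated error is at most $\exp(C\log^3M-M^{1/20})\leq1$. Hence $Q(\emptyset)\leq C^\ell M^{r-1}r!$, which concludes the proof. \qed

\section{Proportional dimension with small aspect ratios}\label{sec:small}

We now analyze the estimator of Section~\ref{sec:est}. We write $\E'$ for the conditional expectation given Stages 1 and 2.

\subsection{Bias and covariance}

\begin{theorem}[Root-$N$ estimation in linear dimension]\label{thm:main}
Under Assumption~\ref{ass:main}, let $\eps\leq\eps_0(K)$, $N\geq N_0(K,\eps)$, and
\[
 m\leq\eps^4N .
\]
There is an event determined by Stages 1 and 2, of probability at least $1-C/(\eps^5N)$, on which
\[
 \big\|\I^{1/2}(\E'[\hat\theta]-\theta_*)\big\|\leq\frac1N
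 \qquad\text{and}\qquad
 \E'\big[(\hat\theta-\theta_*)(\hat\theta-\theta_*)^\top\big]\preccurlyeq(1+C\eps)\,\I^{-1}.
\]
\end{theorem}

\begin{proof}
The estimator is equivariant under invertible linear maps of the features, so we may assume that $\I=N\cdot I$. The proof has four steps.

\emph{Step 1: pilot.}
We show in Appendix~\ref{app:pilot} that, with the stated probability,
\begin{equation}\label{eq:pilot}
 \|\delta_*\|\leq\eps,\qquad\|\hat H/N-I\|\leq C\eps,\qquad N/2\leq n_2/\eps\leq2N .
\end{equation}
We work on this event. Let $r_p=(1-\sigma_0)/(1-\sigma_*)$ and $r_q=\sigma_0/\sigma_*$. The logarithm of the logistic function is $1$-Lipschitz, so $|\log r_p|$ and $|\log r_q|$ are at most $|\delta_*^\top\varphi|$. Expanding the exponential gives $\|e^{|\delta_*^\top\varphi|}-1\|_{L^4(\nu)}\leq C\eps$. Moreover, $\nu(\chi=0)\leq\nu(\|\varphi\|^2>\eps^2N/2)\leq Cm^2/(\eps^2N)^2\leq C\eps^4$. Therefore
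\begin{equation}\label{eq:r}
 \|\chi r_p-1\|_{L^4(\nu)}+\|\chi r_q-1\|_{L^4(\nu)}\leq C\eps .
\end{equation}

\emph{Step 2: block structure.}
Let $V=(\hat H/N)^{-1/2}$, and use the coordinates $V^{-1}\delta$, keeping the notation $f,\delta_\ell,\hat\delta_\ell$. Let $c_i\in[1,1+C\eps]$ be the size of the sample containing observation $i$, divided by the number of its observations used in Stage 3. Then Eq.~\eqref{eq:Fj} has the form of Assumption~\ref{ass:block}, with
\[
 z_i=V\varphi^i,\qquad w_i=c_i\chi(x_i)|y_i-\sigma_0(x_i)|,\qquad h_i(u)=y_i-(1-y_i)e^u,\qquad M=\eps^2N .
\]
The $z$-marginal of $\Lambda$ is the image of $\chi(r_p+r_q)\,d\nu$ under $V\varphi$. The moment condition thus follows from Eq.~\eqref{eq:r} and the Cauchy-Schwarz inequality, with a larger $K$. Also $\log N\leq k\leq\log^2M$ for $N\geq N_0$. Finally,
\[
 f(0)=V\,\E_\nu[\chi(r_p-r_q)\varphi],\qquad f'(0)=I-V\,\E_\nu[\chi r_q\varphi\varphi^\top]V,
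\]
so Eqs.~\eqref{eq:pilot} and \eqref{eq:r} allow us to take $\eta=C\eps$.

\emph{Step 3: bias.}
For small $\eps$, Proposition~\ref{prop:var} shows that $\delta(t)$ converges absolutely for $|t|\leq1$, with $\|\delta(t)\|\leq C\eps$. Its value at $t=1$ is a fixed point of $f$. By Eq.~\eqref{eq:TD}, $f$ is $\frac12$-Lipschitz on a ball of radius $c$ around zero. This ball also contains the fixed point $V^{-1}\delta_*$, so $\delta_*=V\sum_{\ell\geq1}\delta_\ell$. Hence
\[
 \|\E'[\hat\theta]-\theta_*\|\leq2\sum_{\ell>k}(C\sqrt\eps)^\ell\leq e^{-2k}\leq N^{-2},
\]
which gives the first claim.

\emph{Step 4: variance.}
Let $a$ be a unit vector. By Proposition~\ref{prop:var}, the terms with $\ell\geq2$ contribute at most $C\eps/\sqrt N$ to the standard deviation of $a^\top\hat\theta$. The first term is
\[
 V\hat\delta_1=\frac1N\sum_ic_i\chi(x_i)(y_i-\sigma_0(x_i))V^2\varphi^i,
 \quad\text{which we compare with}\quad
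 L=\frac1N\sum_ic_i(y_i-\sigma_*(x_i))\varphi^i .
\]
The ratio $(y_i-\sigma_0)/(y_i-\sigma_*)$ equals $r_p$ or $r_q$, and Eq.~\eqref{eq:bridge} gives
\begin{equation}\label{eq:score}
 n_p(1-\sigma_*)^2dp+n_q\sigma_*^2\,dq=N\,d\nu .
\end{equation}
Bounding variances by second moments, we get $\var(a^\top L)\leq(1+C\eps)/N$. In the same way, Eqs.~\eqref{eq:pilot} and \eqref{eq:r} give $\var(a^\top(V\hat\delta_1-L))\leq C\eps^2/N$. With Step~3, this proves the second claim.
\end{proof}

\subsection{Confidence intervals}

When $m/N$ does not vanish, the terms of higher order contribute to the limiting distribution. The limit is nevertheless Gaussian (see the proof in Appendix~\ref{app:clt}).

\begin{theorem}[Asymptotic normality at fixed aspect ratios]\label{thm:clt}
Consider a sequence of problems satisfying Assumption~\ref{ass:main}, with $K$ and $\eps\leq\eps_0(K)$ fixed, $N\to\infty$, and $m\leq\eps^4N$. Let $a\neq0$ be deterministic vectors with first coordinate $a_1=0$, and let $\varsigma^2$ be the conditional variance of $a^\top\hat\theta$ given Stages 1 and 2. Then
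\[
 a^\top(\hat\theta-\theta_*)/\varsigma\ \longrightarrow\ \Normal(0,1)\quad\text{in distribution},
\]
and $|\varsigma^2/(a^\top\I^{-1}a)-1|\leq C\eps$ with probability tending to one.

Moreover, fix $B\geq2$ and $\eps\leq\eps_0(K,B)$, and run Stage 3 separately on $B$ equal batches of the third part. The Student statistic of the $B$ estimates of $a^\top\theta_*$ converges to a Student distribution with $B-1$ degrees of freedom.
\end{theorem}

The resulting intervals have exact asymptotic level and length $O_\P((a^\top\I^{-1}a)^{1/2})$. If $m=o(N)$, we can let $\eps$ tend to zero slowly. Eq.~\eqref{eq:pilot} then gives $a^\top(\hat\theta-\theta_*)/(a^\top\hat H^{-1}a)^{1/2}\to\Normal(0,1)$. The classical efficient limit thus holds throughout the range $m=o(N)$, with no logarithmic loss.

\subsection{Kullback-Leibler divergence}\label{sec:KL}

Let $\mu_p$ and $C_p$ be the mean and covariance of $\varphi$ under $p$, so that $D(p\|q)=\theta_*^\top\mu_p$. Suppose that $n_p$ further observations from $p$ are held out, with feature mean $\hat\mu_p$, and let $\hat D=\hat\theta^\top\hat\mu_p$. Its mean squared error is $\E'[((\hat\theta-\theta_*)^\top\mu_p)^2]+\E'[\hat\theta^\top C_p\hat\theta]/n_p$. On the event of Theorem~\ref{thm:main}, we thus have
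\begin{equation}\label{eq:KL}
 \E'\big[(\hat D-D(p\|q))^2\big]\leq2\mu_p^\top\I^{-1}\mu_p+\frac{2\theta_*^\top C_p\theta_*+4\tr(C_p\I^{-1})}{n_p}.
\end{equation}

This is $O(1/n)$ for affine features, log-concave $q$, bounded divergence, and $n_p\asymp n_q\asymp n$. Indeed, $N\asymp n$, because $\int\min(dp,dq)\geq\frac12e^{-D(p\|q)}$. Next, $p$ is log-concave, so every nonzero affine function $g$ satisfies $p(|g|\leq t\|g\|_{L^2(p)})\leq Ct$. Since $d\nu/dp\leq n_p/N$, this gives $\E_p[\varphi\varphi^\top]\preccurlyeq O(1/n)\,\I$. It also gives $\theta_*^\top C_p\theta_*\leq C(\E_p|\theta_*^\top\varphi|)^2\leq C(1+D(p\|q))^2$.

\section{Arbitrary aspect ratios}\label{sec:all}

\subsection{Necessity of a linear sample size}

The proof of the next proposition hides the signal in a direction of small variance, as is done for linear regression in \cite{KongValiant}.

\begin{proposition}[Impossibility without conditioning]\label{prop:lower}
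Let $n_p+n_q\leq m-2$. For every estimator $\hat D$, the supremum of $\P(|\hat D-D(p\|q)|\geq\frac14)$, over pairs of Gaussian distributions on $\R^{m-1}$ with a common covariance and $D(p\|q)\leq\frac12$, is at least $\frac12$.
\end{proposition}

\begin{proof}
Draw $v$ uniformly on the unit sphere. For $s\in\{0,1\}$ and $t>0$, let $\Sigma=I-(1-t^2)vv^\top$, $q=\Normal(0,\Sigma)$ and $p=\Normal(tsv,\Sigma)$, so that $D(p\|q)=s/2$. For both values of $s$, the law of the data is rotation invariant, so their Gram matrix is sufficient. This matrix equals $W+t^2\xi\xi^\top$, where $\xi\sim\Normal(sy,I)$ and $W$ is an independent Wishart matrix with $m-2$ degrees of freedom. Since $n_p+n_q\leq m-2$, $W$ has a density. By continuity of translations in $L^1$, both laws converge to that of $W$ in total variation as $t\to0$. Le Cam's two-point bound concludes the proof.
\end{proof}

Take $n_p=n_q=n$, together with $n$ held-out observations, and $m=3n+2$. Then $N\asymp m$, and the covariance bound of Theorem~\ref{thm:main} would contradict Proposition~\ref{prop:lower} through Eq.~\eqref{eq:KL}. Only the constant in the condition $m\leq cN$ can therefore be improved.

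\subsection{Well-conditioned features}

We now drop Eq.~\eqref{eq:model} and consider the population objectives of the variational and spectral methods. With $\mu_p,\mu_q$ and $\Sigma_p,\Sigma_q$ the first and second moments of $\varphi$, and $\rho\in[0,1]$, they are
\[
 G_{\rm var}(\theta)=\E_q[e^{\theta^\top\varphi}]-\theta^\top\mu_p,\qquad
 G_\rho(\theta)=\tfrac12\theta^\top(\rho\Sigma_p+(1-\rho)\Sigma_q)\theta-\theta^\top(\mu_p-\mu_q).
\]
Their minimizers $\theta_{\rm var}$ and $\theta_\rho$ give the variational lower bound $D_{\rm var}=\theta_{\rm var}^\top\mu_p$ and the spectral lower bound $D_{\rm spec}=\int_0^1(1-\rho)\theta_\rho^\top(\mu_p-\mu_q)\,d\rho$ of \cite{BachSpec}. Under Eq.~\eqref{eq:model}, $\theta_{\rm var}=\theta_*$ and $D_{\rm var}=D(p\|q)$.

\begin{assumption}[Well-conditioned sub-Gaussian features]\label{ass:subg}
Under both $p$ and $q$, for all unit vectors $v$ and $\kappa\geq1$, $\|v^\top\varphi\|_{L^\kappa}\leq K\sqrt\kappa$ and $\E[(v^\top\varphi)^2]\geq1/K$. The minimizer $\theta_{\rm var}$ exists and has norm at most $K$.
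\end{assumption}

\begin{theorem}[Polynomial rates at all aspect ratios]\label{thm:all}
Under Assumption~\ref{ass:subg}, let $n=\min(n_p,n_q)$. Each of $D_{\rm var}$, $D_{\rm spec}$, $a^\top\theta_{\rm var}$ and $a^\top\theta_\rho$, for $\|a\|=1$, has a polynomial-time estimator, depending on $K$, with mean squared error at most
\[
 C\,n^{-c/\log(2+m/n)} .
\]
In particular, these estimators are consistent whenever $m\leq n^{1+o(1)}$.
\end{theorem}

\begin{proof}
All targets are bounded by $C$, so we may assume that $n$ is large. The proof has four steps, with constants that are uniform in $\rho$.

\emph{Step 1: truncation.}
Let $M=C(m+n)$ and $\chi=1_{\|\varphi\|^2\leq M}$, so that $\chi=0$ has probability at most $e^{-n}$ under $p$ and $q$. Let $G$ be one of the objectives, with $\chi$ inserted in all expectations. Its gradient extends to an entire map on $\mathbb C^m$. By sub-Gaussianity, this map and its first two derivatives are bounded by $C$ on any complex ball of fixed radius. On real balls of fixed radius, $\nabla^2G\succcurlyeq cI$. For the variational objective, this follows from
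\[
 \E_q[\chi(v^\top\varphi)^2]^2\leq\E_q[\chi e^{\theta^\top\varphi}(v^\top\varphi)^2]\ \E_q[e^{-\theta^\top\varphi}(v^\top\varphi)^2].
\]
Truncation changes the gradient by at most $Ce^{-cn}$ on such balls, so it moves the minimizer by at most $Ce^{-cn}$.

\emph{Step 2: analytic continuation of the ridge path.}
Let $f(\delta)=\delta-\nabla G(\delta)$. For $t\in[0,1]$, let $\delta(t)$ be the zero of $R_t(\delta)=(1-t)\delta+t\nabla G(\delta)$. It is a ridge solution, so $\|\delta(t)\|\leq\|\delta(1)\|\leq C$. At any $t_0\in[0,1]$, the Jacobian $J=R_{t_0}'(\delta(t_0))$ satisfies $J\succcurlyeq cI$. By Step~1, the map $\delta\mapsto\delta-J^{-1}R_t(\delta)$ is a contraction of a complex ball of radius $c$ around $\delta(t_0)$, for all complex $t$ with $|t-t_0|\leq c'$. Its fixed point is holomorphic in $t$. These local solutions agree on the real segment. Hence $\delta(t)$ is holomorphic and bounded by $C$ on the $c'$-neighborhood of $[0,1]$.

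\emph{Step 3: summation.}
For $\lambda>0$, let $\psi(z)=-\lambda^{-1}\log(1-(1-e^{-\lambda})z)$. It has nonnegative Taylor coefficients, with $\psi(0)=0$ and $\psi(1)=1$. On the disk $|z|\leq1+e^{-\lambda}/2$, its real part lies in $[-1/\lambda,1+1/\lambda]$ and its imaginary part lies in $[-2/\lambda,2/\lambda]$. For a large constant $\lambda$, $\delta\circ\psi$ is thus holomorphic and bounded on this disk. Let $b_\ell\in[0,1]$ be the sum of the coefficients of $\psi^\ell$ of degree at most $k$. Cauchy's estimates give
\[
 \Big\|\delta(1)-\sum_{\ell=1}^kb_\ell\delta_\ell\Big\|\leq Ce^{-ck}.
\]

\emph{Step 4: estimation.}
Split half of each sample into $k$ equal blocks, let $F_j$ be the empirical version of $f$ on the $j$-th blocks, and set $\hat\theta=\sum_{\ell\leq k}b_\ell\hat\delta_\ell$. Assumption~\ref{ass:block} holds with $N=n$, $z_i=\chi(x_i)\varphi^i$ and $\eta=C\sqrt{M/n}\geq1$. The functions $h(u)$ for the two samples are $1$ and $-e^u$ for $G_{\rm var}$, and $1-\rho u$ and $-1-(1-\rho)u$ for $G_\rho$.

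Take $k=\lfloor c_0\log n/\log(2+m/n)\rfloor$, with $c_0\leq1/4$ small. Proposition~\ref{prop:var} gives $\var(a^\top\hat\theta)\leq(C\eta)^{2k}/n\leq n^{-1/2}$. With Steps 1 and 3, this proves the claim for linear functionals.

For the divergences, we multiply $\hat\theta$ by the empirical means of the other half of the data. This adds at most $C\,\E\|\hat\theta\|^2/n\leq C(1+mn^{-1/2})/n$ to the mean squared error. If $k\geq1$, then $m\leq n^{5/4}$, and this term is at most $Cn^{-1/4}$. If $k=0$, the claim is trivial. For $D_{\rm spec}$, the estimate is a polynomial in $\rho$ of degree at most $k$, which we integrate exactly, and we conclude by Minkowski's inequality.
\end{proof}

\section{Comparisons between estimators}\label{sec:comparison}

We return to the Gaussian location model of \cite{BachGauss}, with affine features and signal strength $s>0$.

\paragraph{Bias.}
In the notation of Theorem~1 of \cite{BachGauss}, the inner product of the variational slope with $\Delta$ converges to $\xi s/B$. Without regularization, in the feasible region with $\alpha_q>0$, Gaussian integration by parts in the equations of that theorem gives
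\[
 B=\E[AH]=\xi\,\E\Big[\frac A{1+\xi\alpha_qA/B}\Big]<\xi .
\]
The signal is thus inflated by a constant factor. The spectral estimator is biased already at the population level. In contrast, the bias in Theorem~\ref{thm:main} is negligible compared to the standard deviation, and the estimator does not use the Gaussian form of $q$.

\paragraph{Signal strength.}
For $n_p=n_q=n$ and $H\sim\Normal(0,1)$,
\[
 N=ne^{-s/8}\,\E\Big[\frac1{2\cosh(\sqrt sH/2)}\Big]\asymp\frac{ne^{-s/8}}{\sqrt{1+s}} .
\]
The measure $\nu$ is standard Gaussian orthogonally to $\Delta$, and has variance of order $1/(1+s)$ along $\Delta$. The risk $\mathcal R_{\mathcal J}$ of \cite{BachGauss} is half the squared error of the slope, so Theorem~\ref{thm:main} gives
\[
 \E'[\mathcal R_{\mathcal J}]\leq(1+C\eps)\,\frac{m+C(1+s)}{2N}.
\]
The exponential factor is $e^{s/8}$, against $e^s$ in the small-aspect expansion of the variational risk. For fixed $m$, this gain is the classical efficiency of logistic regression. Theorem~\ref{thm:main} shows that it persists in linear dimension, direction by direction, and that it need not be paid for with a bias.

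\paragraph{Feasibility.}
Both unregularized estimators of \cite{BachGauss} fail to exist when $\alpha_q>1$. By Theorem~\ref{thm:all}, the divergences that they target can still be estimated there at a polynomial rate.

\section{Conclusion}

\paragraph{Summary.}
A log-linear model for the density ratio supports inference at the parametric rate up to a dimension proportional to the effective sample size, under moment conditions alone. The reason is that the labelings of a tree-shaped statistic are nearly orthogonal in high dimension. A logarithmic number of bias corrections then costs only a convergent geometric series in variance.

\paragraph{Extension to sharp constants.}
The constant $\eps_0$ given by the proof is small and $N_0$ is large, and we have not evaluated the estimator numerically. The largest aspect ratio that allows root-$n$ estimation, the smallest variance at a fixed aspect ratio, and the best exponent in Theorem~\ref{thm:all} remain open.

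\paragraph{Extension to mutual information.}
Our results apply to independent samples from a joint distribution and from the product of its marginals, provided that the assumptions hold. Using all $n^2$ pairs from a single sample would increase $N$, but the observations within a block would no longer be independent, and Proposition~\ref{prop:var} would need a new proof.

\appendix

\section{Proof of Eq.~\eqref{eq:pilot}}\label{app:pilot}

Recall that $\E_\nu[\varphi\varphi^\top]=I$. Let $N_1=\eps N$, so that $m\leq\eps^3N_1$.

\emph{Step 1: logistic pilot.}
All sums are over the first part. Let $\pi_i=\sigma_*(x_i)(1-\sigma_*(x_i))$ and $S=\sum_i(y_i-\sigma_*(x_i))\varphi^i$. By Eq.~\eqref{eq:bridge}, $\E[S]=0$ and $\sum_i\E[\pi_ig(x_i)]=N_1\E_\nu[g]$ for every $g$. The logarithm of the second derivative of the logistic loss is $1$-Lipschitz, and $e^{-|u|}+|u|-1\geq\min(u^2,1)/3$. Hence, for a unit vector $v$ and $R\leq1/\eps$, the loss at $\theta_*+\eps v$ exceeds the loss at $\theta_*$ by at least
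\begin{equation}\label{eq:excess}
 -\eps\|S\|+\frac{\eps^2}3Z_v,\qquad\text{where}\quad Z_v=\sum_i\pi_i\min\{(v^\top\varphi^i)^2,R^2\}.
\end{equation}
By the bound on fourth moments, we can choose $R=R(K)$ such that $\E[Z_v]\geq N_1/2$.

Let $Z=\sup_v|Z_v-\E[Z_v]|$. Symmetrization and contraction, with independent random signs, give $\E[Z]\leq C\,\E\|\sum_i\pm\pi_i\varphi^i\|\leq C\sqrt{N_1m}$. The Efron-Stein inequality gives $\var(Z)\leq C\sum_i\E[\pi_i^2]\leq CN_1$. Thus $\inf_vZ_v\geq N_1/4$ with probability at least $1-C/N_1$.

Next, write $S=\sum_i\xi_i$ with centered independent terms. By Eq.~\eqref{eq:score}, $\sum_i\E[\xi_i\xi_i^\top]\preccurlyeq N_1I$ and $\sum_i\E\|\xi_i\|^4\leq CN_1m^2$. Separating the diagonal and off-diagonal terms of $\|S\|^2$ gives
\[
 \E\|S\|^2\leq N_1m\leq\eps^3N_1^2,\qquad\var(\|S\|^2)\leq C(N_1m^2+N_1^2m)\leq CN_1^3 .
\]
Hence $\|S\|<\eps N_1/12$ with probability at least $1-C/(\eps^4N_1)$. On both events, the quantity in Eq.~\eqref{eq:excess} is positive for all $v$. By convexity, $\theta_0$ exists and $\|\delta_*\|\leq\eps$.

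\emph{Step 2: preconditioner.}
We use Theorem~1 of \cite{ALPT}, which reads as follows. Let $X_1,\dots,X_n\in\R^{m'}$, with $n\geq m'$, be independent, with unit projections of sub-exponential norm at most $C_1$, and with $\P(\max_i\|X_i\|>C_1\sqrt{m'})\leq e^{-\sqrt{m'}}$. Then, with probability at least $1-2e^{-c\sqrt{m'}}$,
\[
 \Big\|\frac1n\sum_{i=1}^n\big(X_iX_i^\top-\E[X_iX_i^\top]\big)\Big\|\leq C_2\sqrt{m'/n},
\]
where $C_2$ depends only on $C_1$.

We condition on a pilot with $\|\delta_*\|\leq\eps$, so that $\|r_q-1\|_{L^4(\nu)}\leq C\eps$. The count $n_2$ is binomial with mean $N_1\E_\nu[r_q]$. By Chebyshev's inequality, $|n_2/N_1-1|\leq C\eps$ with probability at least $1-C/(\eps^2N_1)$.

Given $n_2$, the kept observations are i.i.d.\ with law proportional to $r_q\,d\nu$. By the Cauchy-Schwarz inequality, their features satisfy the moment bounds of Assumption~\ref{ass:main} with a larger constant, and their second-moment matrix is within $C\eps$ of $I$. Append independent standard Gaussian coordinates to reach the dimension $m'=\lceil\eps^4N\rceil$. Markov's inequality with $\kappa=2\sqrt{m'}$ gives $\P(\max_i\|X_i\|>C\sqrt{m'})\leq n_2e^{-2\sqrt{m'}}\leq e^{-\sqrt{m'}}$ for $N\geq N_0$. The theorem then bounds the deviation by $C\eps^{3/2}$, which gives $\|\hat H/N-I\|\leq C\eps$. \qed

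\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

We condition on an arbitrary sequence of outcomes of Stages 1 and 2 that satisfy Eq.~\eqref{eq:pilot}. We keep the notation of the proof of Theorem~\ref{thm:main}, and normalize $a$ so that $a^\top\I^{-1}a=1/N$. Note that $k\to\infty$ and $M=\eps^2N$.

\emph{Step 1: variance and truncation.}
In the original coordinates, $\varphi_1=1$ gives $a^\top\I^{-1}N\E_\nu[\varphi]=a_1=0$. Each term of $a^\top L$ is therefore centered, and Eq.~\eqref{eq:score} gives $1\leq N\var(a^\top L)\leq1+C\eps$. With Step~4 of the proof of Theorem~\ref{thm:main}, this proves the claim on $\varsigma^2$.

The bias is negligible. By Proposition~\ref{prop:var}, the terms with $\ell>\ell_0$ have standard deviation at most $C2^{-\ell_0}/\sqrt N$. It thus suffices to fix $\ell_0$ and to consider $Z=\sqrt N\sum W_{\tau,A}$, where the sum is over trees with at most $\ell_0$ vertices in Eq.~\eqref{eq:W}, with $Va$ in place of $a$. We show that, for every integer $b\geq1$, $\E'[Z^b]$ is within $o(1)$ of the $b$-th moment of $\Normal(0,\E'[Z^2])$. Constants may now depend on $\ell_0$ and $b$.

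\emph{Step 2: reduction to products over edges.}
By Eq.~\eqref{eq:Gamma}, Eq.~\eqref{eq:crude} and H\"older's inequality, for every fixed $\kappa$,
\begin{equation}\label{eq:Lk}
 \|\Phi_{\tau,A}\|_{L^\kappa}=O(M^{(r-1)/2}).
\end{equation}
If some branch has two or more inputs, Eqs.~\eqref{eq:multi} and \eqref{eq:Sigma} improve this to $o(M^{(r-1)/2})$. Then $N\,\E'[W_{\tau,A}^2]\to0$, and we remove this term from $Z$. Each remaining kernel has the form
\[
 \Phi_{\tau,A}=\prod_{v\in A}\psi_v(\zeta_v)\prod_{\{u,v\}\in\mathcal E}z_u^\top B_{uv}z_v,
\]
where $\mathcal E$ is the edge set of a tree on $A$, $\|B_{uv}\|=O(1)$, and all moments of $\psi_v$ are $O(1)$.

\emph{Step 3: only pairings contribute.}
Expand $\E'[Z^b]$. Each term involves $b$ trees, with $r_1,\dots,r_b$ marked vertices, and we let $R=\sum_jr_j$. A \emph{pattern} partitions these $R$ vertices into classes that share an observation, and assigns each class to one of the two samples. Vertices of the same tree lie in different classes. By centering, we may assume that every class has at least two elements.

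Let $n'\geq cN$ denote the number of observations used in the sample of a given class. The number of admissible choices of observations for a pattern is $(1+O(1/k))\prod n'$, where the product is over classes, and all these choices have the same expectation. Also $k^r/(k)_r=1+O(1/k)$. Up to a factor $1+o(1)$, the contribution of a pattern is thus multiplicative over its connected components.

Now expand the operators $\mathrm{Id}-\E_i$. Applying $\E_i$ to a vertex replaces it by $1/n'$ times a moment tensor of a part of $\Lambda$. This tensor satisfies the bounds of Eq.~\eqref{eq:TD} with $\eta=C$, so the vertex becomes unmarked. Whichever of its vertices remain marked, a class of size $e$ contributes a factor $O(N^{1-e})$. If one remains marked, it also contributes an integral against a measure with bounded density with respect to $\bar\Lambda$. By Eq.~\eqref{eq:Lk} and H\"older's inequality, a pattern with $g$ classes contributes
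\[
 O\big(N^{b/2}N^{g-R}M^{(R-b)/2}\big)=O(N^{g-R/2}).
\]
This is $o(1)$ unless every class has exactly two elements. In that case it is $O(1)$, and the terms in which a tree with $r_j\geq2$ loses a marked vertex are $O(M^{-1/2})$.

\emph{Step 4: trees are matched in pairs.}
Consider such a pairing, and suppose that two classes are joined by exactly one edge. In the terms that remain, the factor $z^\top Bz'$ of this edge is the only one that involves both of their variables $\zeta$ and $\zeta'$. We integrate over these two variables first. By Eq.~\eqref{eq:holder},
\[
 \big|\E[z^\top Bz'\,\xi(\zeta)\,\xi'(\zeta')]\big|\leq C\|B\|\,\|\xi\|_{L^2}\|\xi'\|_{L^2}.
\]
This edge therefore counts for $O(1)$ instead of $O(M^{1/2})$, and the pattern contributes $o(1)$.

In the other patterns, every edge is doubled. If a vertex of one tree is paired with a vertex of a second tree, then all its neighbors are also paired with vertices of that second tree. By connectedness, the two trees are matched entirely, and they form a connected component. There is no such pattern for odd $b$. For even $b$, multiplicativity and the case $b=2$ give
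\[
 \E'[Z^b]=(b-1)!!\,(\E'[Z^2])^{b/2}+o(1).
\]
The method of moments along subsequences, followed by $\ell_0\to\infty$, proves the conditional limit. The unconditional limit follows, because Eq.~\eqref{eq:pilot} holds with probability tending to one.

\emph{Step 5: batches.}
With $B$ batches, the factors $c_i$ become $B(1+O(\eps))$, which only changes constants. Given Stages 1 and 2, the $B$ estimates are i.i.d., and they are asymptotically normal around $a^\top\theta_*$ with a variance of order $1/N$. The Student limit follows from the continuous mapping theorem. \qed

\end{document}
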